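# The Value Functions of Finite-State Game-Theoretic Programs with Unknown Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive GTGolog program fixes the logical structure of a zero-sum game but not the probabilities of its stochastic actions. Its value is therefore a function of these probabilities. We determine exactly which functions arise for finite-state programs with a win/lose objective, an unbounded horizon, and unknown success probabilities in $(0,1)$, where known probabilities may also be used. It is known that such a function, unless identically 0 or 1, is semialgebraic and Lipschitz on the log-odds scale. We prove that these two conditions are also sufficient, and that simultaneous choices with two actions per agent are enough. Hence the max-min value function of every finite win/lose game tree with teams and hidden information is also that of a fully observable binary program. The constructed programs use loops and may execute each stochastic action many times, and we do not bound their size. For finite horizons, we show that loop-free binary programs reproduce every value function up to an affine rescaling.

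## 1 Introduction

A high-level agent program says what an agent may do and leaves the remaining decisions to an optimizer. In DTGolog [5], these decisions are made by solving a Markov decision process. GTGolog adds an opponent and a construct for simultaneous choice, so that a program describes a zero-sum stochastic game. Finzi and Lukasiewicz [10] made this language adaptive: the programmer only states which situations share a transition probability, and the numbers are learned. They also propose the language as a means of specifying games, and they point to teams and partial observability as extensions.

Once the probabilities are unknown, a program denotes a *value function*, which maps them to the value of the game. This function is what a learner has to evaluate from data. Simultaneous choice lets even tiny programs have irrational value functions.

**Example 1 (Two Doors)** An agent $\boldsymbol a$ tries to pick up an object. It succeeds, and wins, with an unknown probability $p$. After a failure, $\boldsymbol a$ and its opponent $\boldsymbol o$ each choose a door:

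> **while** ¬*gameOver* **do** [ *pickUpS*($\boldsymbol a$);
> **if** ¬*holds*($\boldsymbol a$) **then** **choice**($\boldsymbol a$: *left* | *right*) ∥ **choice**($\boldsymbol o$: *left* | *right*) ].

If both go left, the loop repeats. If both go right, $\boldsymbol a$ wins. Otherwise, $\boldsymbol a$ loses. The value of this program is $\sqrt p$.

What, then, is the expressive power of the language? Which value functions can be programmed, and would wider choices, teams, or hidden information add any?

Two restrictions are known. Values of finite stochastic games are semialgebraic in the data, as in the work of Bewley and Kohlberg [3]. They are also insensitive to small relative changes of the transition probabilities, as Solan [21] showed using the tree formulas of Freidlin and Wentzell [11].

Converse results exist in other settings. Mossel and Peres [16] proved that finite automata without players turn a coin of unknown bias into exactly those coins whose bias is a rational function over $\mathbb Q$ from $(0,1)$ to $(0,1)$. Lehrer, Solan, and Solan [13] characterized single-agent values as functions of the discount factor. Universality theorems hold for equilibria of general-sum games with three or more players [6, 14, 22]. For zero-sum games, Etessami and Yannakakis [8] encoded square roots, and Asadi and Chatterjee [2] simulated straight-line programs with two actions per player. The idea of doing arithmetic with small matrix games comes from that line of work. To our knowledge, the class of value functions has not been determined before.

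We obtain the following results.

- For finite-state win/lose programs with unbounded horizon, the two known restrictions are the only ones. Every semialgebraic $f:(0,1)^d\to(0,1)$ that is Lipschitz on the log-odds scale is exactly the value function of a program with $2\times2$ choices (Theorem 13).

- Max-min values of finite win/lose game trees with teams, private information, or imperfect recall give no further functions (Corollary 14). Outside a set of lower dimension, the optimal mixed action can be any semialgebraic function into $(0,1)$ (Corollary 15).

- Theorem 13 needs both simultaneous choice and loops that the agents could prolong forever (Proposition 16). For finite horizons, loop-free binary programs still reproduce every value function up to an affine rescaling (Theorem 17).

Section 2 collects background, and Section 3 defines programs and their values. Section 4 builds a small library of programs. Section 5 divides the parameter space into regions where this library suffices. Section 6 contains the characterization, Section 7 treats finite horizons, and Section 8 concludes. All proofs are in Appendix A.

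## 2 Preliminaries

We recall what we need about matrix games and semialgebraic functions.

### 2.1 Matrix Games

Let $\operatorname{val}A$ be the value of the matrix game $A$ for the maximizing row player. It is continuous and monotone in $A$, it commutes with adding a constant and with nonnegative scaling, and $\operatorname{val}(-A^{\mathsf T})=-\operatorname{val}A$. It is piecewise rational, and the row player has an optimal mixed action that uses no more rows than there are columns [20].

We separate the rows of a $2\times2$ matrix by a semicolon. Maxima and minima are values of such matrices, so medians can be composed from them. If $\min(a,e)\ge\max(b,c)$ and the denominator is positive, then

$$\operatorname{val}(a,b;c,e)=\frac{ae-bc}{a+e-b-c}.\tag{1}$$

In particular, for $\sigma>0$ and $a,b\in[0,\sigma]$,

$$\operatorname{val}(a,\,0;\;a+b-2\sigma,\,b)=\frac{ab}{2\sigma}.\tag{2}$$

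A *game space* is a vector space of real functions that is closed under $\operatorname{val}$ of $2\times2$ matrices. For every $K>0$, it is closed under a *clipped quotient*. This operation returns $ab/\sigma$ if $\sigma>0$ and $|a|,|b|\le K\sigma$, and it returns 0 if $a=0$ or $\sigma\le0$. To obtain it, replace $\sigma$ by $\max(\sigma,0)$, clip $a/K$ and $b/K$ to $[-\sigma,\sigma]$, split both into positive and negative parts, and apply (2).

### 2.2 Semialgebraic Functions and Germs

We use the basic theory of semialgebraic sets [4], with real coefficients. A *Nash function* is an analytic semialgebraic function. Let $X_d=(0,\infty)^d$. A semialgebraic subset of $X_d$ is *thin* if its dimension is less than $d$.

A *generic point* $\alpha$ is an ultrafilter of semialgebraic subsets of $X_d$ that contains no thin set. A statement holds *at* $\alpha$ if it holds on a member of $\alpha$. Identifying semialgebraic functions that agree at $\alpha$ gives the field of *germs*. It is real closed and algebraic over $\mathbb R(z_1,\dots,z_d)$. Every member of $\alpha$ contains a member defined by finitely many strict polynomial inequalities.

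For germs, $a\lesssim b$ means $|a|\le K|b|$ for some real $K$, and $a\asymp b$ means $a\lesssim b\lesssim a$. A germ $a\lesssim1$ is *bounded*. It differs from a unique real number, its *standard part* $\operatorname{st}a$, by an infinitesimal. A *Nash function of* bounded germs $m_1,\dots,m_k$ is a germ $U(m_1,\dots,m_k)$ with $U$ Nash near $\operatorname{st}m$.

We use three standard facts.

**(F1) Compactness.** If every generic point contains a member of a family of semialgebraic sets, then finitely many members cover $X_d$ up to a thin set.

**(F2) Artin–Mazur** ([1]; [4, Section 8.4]). Let $U$ be Nash near $0\in\mathbb R^k$ with $U(0)=0$. There are Nash functions $y_1=U,y_2,\dots,y_r$ vanishing at 0 and a polynomial map $P:\mathbb R^{k+r}\to\mathbb R^r$ such that $P(m,y(m))=0$ near 0 and $\partial_yP(0,0)$ is invertible.

**(F3) Elliott** [7]. Finitely many positive elements of a totally ordered abelian group are always nonnegative integer combinations of some linearly independent positive elements.

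## 3 Programs with Unknown Probabilities

We first define programs and their values, and then state the known restrictions in the form that we need.

### 3.1 Programs and Values

A *program* over $d$ coins is a finite set of states with a start state. Each state is of one of three kinds.

1. A *terminal state* is *win* or *lose*.
2. A *toss state* has two successors. It moves to the first one with an unknown probability $p_i$, $i\le d$, or with a known probability in $(0,1)$. Many states may use the same $p_i$.
3. A *choice state* has a matrix of successors. The agent chooses the row, and the opponent simultaneously chooses the column.

A program is *binary* if all its matrices are $2\times2$.

Consider a GTGolog program over a finite domain, without recursive procedures, with two-outcome stochastic actions, and with a single reward of 1 for reaching a goal. It yields a program in our sense, whose states are pairs of a world state and a remaining program. Conversely, each of our programs can be written as one while-loop, with a fluent that stores the current state.

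The *Bellman operator* $B$ acts on vectors $x$ of real numbers indexed by the nonterminal states, where *win* and *lose* have values 1 and 0. It takes the expectation of the successors' values at toss states and $\operatorname{val}$ at choice states. A *solution* is a fixed point of $B$.

The *$h$-step value* $f_h(p)$ is the start coordinate of $B^h(0)$. The *value function* is $f=\lim_hf_h$ on $(0,1)^d$. It is the start coordinate of the least nonnegative solution, and it is the value of the game in which the agent wants to reach *win* [9].

A program is *proper* if it has exactly one real solution for every $p\in(0,1)^d$. Its value then does not depend on which payoff in $[0,1]$ unfinished runs receive at the horizon. The *dual* of a program is obtained by transposing all matrices and exchanging *win* and *lose*. Its solutions are the vectors $1-x$.

**Example 2 (Two Doors cont'd)** If the start state has value $v\ge0$, then the choice state has value $\operatorname{val}(v,0;0,1)=v/(1+v)$. The equation $v=p+(1-p)v/(1+v)$ simplifies to $v^2=p$.

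### 3.2 Stable Functions

The *odds* of $u\in(0,1)$ are $u/(1-u)$, and $\operatorname{logit}u$ is their logarithm. We identify $(0,1)^d$ with $X_d$ through the odds $z_i=p_i/(1-p_i)$, and we put

$$\operatorname{dist}(z,z')=\max_i|\log z_i-\log z'_i|.$$

A function $\Phi:X_d\to(0,\infty)$ is *stable* if it is semialgebraic and $\log\Phi$ is Lipschitz for this metric. The following is essentially known [3, 21].

**Proposition 3** *A value function is identically 0, is identically 1, or takes values in $(0,1)$ and has stable odds.*

## 4 Programming with Values

A function into $(0,1)$ is *realizable* if it is the value function of a proper binary program. Realizable functions include the $p_i$ and the constants. They are closed under $u\mapsto1-u$, convex combinations, and $\operatorname{val}$ of $2\times2$ matrices.

### 4.1 Global Constructions

Our first result says that a whole game can be tossed like a coin, even though the agents control its outcome.

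**Proposition 4** *If $u$ is realizable, then a toss state with probability $u$ can be replaced by a binary subprogram without changing the solutions. In particular, compositions of realizable functions are realizable.*

The second is a loop whose value balances two products. It works even when both products are extremely small.

**Proposition 5** *Let $c$ be realizable. Let each of $u_1,\dots,u_k$ be realizable or identically 1, and let each of $l_1,\dots,l_m$ be realizable or identically 0. Suppose that $k,m\ge1$ and $\max_jl_j\le\min_iu_i$. Then there is a realizable $v$ with the following property. Wherever $\max_jl_j<\min_iu_i$, it lies strictly between these two numbers and satisfies*

$$c\,\frac{vA}{1-A}=(1-c)\,\frac{(1-v)A'}{1-A'},\qquad A=\prod_i\frac{u_i-v}{u_i},\qquad A'=\prod_j\frac{v-l_j}{1-l_j}.$$

Example 1 corresponds to $u_1=1$ and $l_1=l_2=0$. Let $\mathcal V_d$ be the set of odds of realizable functions.

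**Proposition 6** *The set $\mathcal V_d$ contains the $z_i$ and the positive constants. It is closed under products, rational powers, maxima, and minima.*

### 4.2 Local Constructions

Let $\mathcal L$ be the set of functions $g$ such that $\frac12+\varepsilon g$ is realizable for some, and hence for all sufficiently small, $\varepsilon>0$. This is a game space of bounded functions that contains all realizable functions.

Fix a generic point $\alpha$. Let $V$ and $L$ be the sets of germs of members of $\mathcal V_d$ and $\mathcal L$. For a positive $\sigma\in L$, let

$$M(\sigma)=\{m: m\text{ is bounded and }\sigma m\in L\}.$$

Informally, these are the quantities that a program can represent at scale $\sigma$. Clipped quotients show that $M(\sigma)$ is a ring containing $\mathbb R$, and that $M(\sigma')\subseteq M(\sigma)$ if $\sigma\lesssim\sigma'$. In particular, $L=M(1)\subseteq M(\sigma)$.

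Smooth operations can be carried out at any fixed scale.

**Proposition 7** *Every Nash function of members of $M(\sigma)$ belongs to $M(\sigma)$.*

Monomials allow us to pass to smaller scales.

**Proposition 8** *Let $t_1,\dots,t_k\in L$ be positive, where $k\ge1$. Let $w=\Phi\,t_1^{\mu_1}\cdots t_k^{\mu_k}$ with $\Phi\in V$ and $\mu\in\mathbb Q^k$. If $w\lesssim t_i$ for every $i$, then $w\in L$.*

For instance, if $t=p-\frac12$ is a positive infinitesimal, then $t^{3/2}\in L$. The germ $t^{1/2}$ is excluded, as Proposition 3 requires. The next result removes the factor $\varepsilon$ in the definition of $\mathcal L$.

**Proposition 9** *(a) Every bounded member of $V$ is in $L$. (b) Every positive $g\in L$ with $g\asymp1$ is in $V$.*

## 5 Partitioning the Parameter Space

We now choose coordinates in which a semialgebraic function is built from monomials and Nash functions.

A *chart* consists of a map $T:X_d\to X_d$ and a set of *small* indices. After a permutation of the variables, the map must have the form

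$$T_i=\big(z_i/\theta_i(z_1,\dots,z_{i-1})\big)^{\pm1}$$

with stable $\theta_i$. Thus $T$ is a semialgebraic bi-Lipschitz bijection. The *coordinates* of the chart are $t_i=T_i-1$ for small $i$, and $t_i=T_i$ otherwise.

A *monomial* is $t^\mu=\prod_it_i^{\mu_i}$ with $\mu\in\mathbb Q^d$. A *cell* is a subset of $X_d$ defined by $t_1,\dots,t_d>0$ and finitely many inequalities $t^\mu<c$.

**Proposition 10** *Let $\theta$ be a positive semialgebraic $C^1$ function on a cell, and let all $z_i\,\partial_i\theta/\theta$ be bounded there. Then $\theta$ extends to a stable function.*

A function is *prepared* at $\alpha$ if, on some cell belonging to $\alpha$, it equals

$$t^\mu\,U(t^{\mu_1},\dots,t^{\mu_k}).\tag{3}$$

Here $U$ must be Nash and of constant nonzero sign near a compact box that contains the values of $(t^{\mu_1},\dots,t^{\mu_k})$ on the cell.

A *stable graph* is a set $\{z_i=\theta\}$, where $\theta$ is a stable function of the other variables. The next result is a version, for our metric, of preparation theorems [15, 17, 18] and Lipschitz decompositions [12, 18]. We prove it in full, since we need both the logarithmic metric and validity on an entire cell.

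**Proposition 11** *(a) Every thin set is contained in finitely many stable graphs.*

*(b) Let a generic point $\alpha$ and finitely many semialgebraic functions be given. There is a chart, whose small coordinates are positive infinitesimals at $\alpha$, in which each function is prepared or vanishes on a cell belonging to $\alpha$.*

Applying (b) to an indicator function shows that every member of $\alpha$ contains a cell belonging to $\alpha$.

## 6 Characterization Result

The characterization is proved by induction on the number of coins. The last preparative result is its local step. Informally, we lower the least small coordinate until we reach the boundary of a cell. There the function depends on one variable fewer. The change along the way is so small that it can be represented at the scale of that coordinate.

**Proposition 12** *Suppose that $\mathcal V_{d-1}$ contains all stable functions on $X_{d-1}$. Then, at every generic point of $X_d$, the germ of every stable function belongs to $V$.*

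Joining finitely many local programs gives our main result.

**Theorem 13** *For $f:(0,1)^d\to[0,1]$, the following are equivalent.*

*(a) $f$ is the value function of a program.*

*(b) $f$ is the value function of a proper binary program.*

*(c) Either $f\equiv0$, or $f\equiv1$, or $f$ is a semialgebraic function into $(0,1)$ for which there is a constant $K$ with*

$$|\operatorname{logit}f(p)-\operatorname{logit}f(q)|\le K\max_i|\operatorname{logit}p_i-\operatorname{logit}q_i|\quad\text{for all }p,q.$$

Condition (c) does not mention games, so it is easy to check for richer models. Consider a finite game tree with win/lose leaves whose chance nodes toss known or unknown coins. Its decision nodes belong to two teams, and each team's nodes may be grouped into information sets in any way. This covers private information, imperfect recall, and team members who randomize independently.

**Corollary 14** *The max-min winning probability of such a tree over behavior strategies is the value function of a proper binary program. In particular, this holds for the value of an $m\times n$ matrix game whose entries are unknown winning probabilities.*

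The learner of [10] seeks policies as well as values. Policies obey no Lipschitz condition.

**Corollary 15** *For every semialgebraic $\pi:(0,1)^d\to(0,1)$, there is a proper binary program that starts in a choice state whose unique optimal mixed action for the agent is $(\pi(p),1-\pi(p))$, for all $p$ outside a thin set.*

## 7 Finite Horizons and Termination

A program is *turn-based* if each of its matrices has one row or one column. It is *stopping* if it terminates with probability 1 from every state, whatever the agents do. Theorem 13 fails under either restriction.

**Proposition 16** *No turn-based or loop-free program has the value function $\sqrt p$. No stopping program has the value function $\frac12+|p-\frac12|^{3/2}$. Both functions satisfy Theorem 13(c).*

Binary choice nevertheless remains sufficient under the finite-horizon semantics of [10].

**Theorem 17** *For every program and horizon $h$, there are $\varepsilon>0$ and a loop-free binary program with value function $\frac12+\varepsilon f_h$. With rewards $\pm1/(2\varepsilon)$ at its terminal states, its value is exactly $f_h$.*

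## 8 Conclusion

We have characterized how the value of a finite-state win/lose program can depend on its unknown probabilities. Semialgebraicity and a Lipschitz condition on log-odds are the only constraints, and binary simultaneous choice attains everything that they permit.

The result concerns expressive power. The constructed programs may be very large, and they toss the unknown coins repeatedly and in public. Corollary 14 preserves values, not strategies, so it does not give a learning algorithm under partial observability.

Two questions remain open. The first is how many states are needed. The second concerns procedures with several exits, whose payoffs cannot be tossed like coins: which functions of these payoffs can be values?

## Appendix A: Proofs

**Proof of Proposition 3.** The least nonnegative solution is first-order definable over the reals, so $f$ is semialgebraic.

For $\lambda\in(0,1)$, let every step lead to *lose* with probability $\lambda$. The resulting value $f^\lambda$ satisfies $(1-\lambda)^hf_h\le f^\lambda\le f$, so $f^\lambda\to f$ as $\lambda\to0$. By [19], $f^\lambda$ is a max-min, over stationary strategies, of the winning probability in an absorbing Markov chain.

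Let $N$ be the number of nonterminal states. By the tree formula for absorption probabilities [11, Chapter 6], the odds of winning in this chain are a quotient of two sums of products of $N$ transition probabilities. If $z$ moves by distance $\Delta$, each transition probability changes by a factor of at most $e^\Delta$. So the odds change by a factor of at most $e^{2N\Delta}$. This bound survives maxima, minima, and limits. It also shows that $f$ is constant if it attains 0 or 1. □

**Proof of Proposition 4.** Let $G$ be a proper binary program with value $u$. Give *win* and *lose* real values $s\ge s'$. We claim that there is still a unique solution, with start value

$$G[s,s']=s'+u(s-s').$$

For $s>s'$, this follows by an affine change of scale. For $s=s'$, we may assume $s=0$. Suppose that some solution $x$ has a positive entry. For the original operator and large $\lambda$, we have $B(\lambda x)\ge\lambda x$. The iterates of $B$ from $\lambda x$ increase and are bounded by $\lambda\max x$. They converge to a solution with an entry above 1, contradicting properness. Applying the same argument to the dual $G^*$ excludes negative entries.

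Now let the successors of the toss state have arbitrary real values $s,s'$. Use the median of

$$s,\qquad G[\max(s,s'),\,s'],\qquad G^*[s',\,\min(s,s')].$$

These three numbers are $s$, $s'$, and $us+(1-u)s'$ in some order. Their median is $us+(1-u)s'$, and all internal values are uniquely determined. □

**Proof of Proposition 5.** Let $x$ be the value of the start state, and introduce a state with value $v=\operatorname{median}(0,x,1)$.

Begin with the values $\max(u_i,v)$ and combine them one at a time by

$$g=\operatorname{val}(g_1,v;0,g_2)=\frac{g_1g_2}{g_1+g_2-v}.$$

This operation satisfies

$$1-\frac vg=\Big(1-\frac v{g_1}\Big)\Big(1-\frac v{g_2}\Big),\qquad g-v=\frac{(g_1-v)(g_2-v)}{(g_1-v)+(g_2-v)+v}.$$

Let $G$ be the final result. By the second identity and induction, $G-v$ is positive and strictly decreasing in $v$ on $[0,\min u_i)$, and zero afterwards. By the first, $G-v=vA/(1-A)$ for $0<v<\min u_i$.

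Dually, begin with the values $\min(l_j,v)$ and combine them by $\operatorname{val}(v,g_1;g_2,1)$, obtaining $G'$. Then $v-G'$ is zero on $[0,\max l_j]$, and positive and strictly increasing afterwards. It equals $(1-v)A'/(1-A')$ for $\max l_j<v<1$.

Using Proposition 4, let the start state toss $c$ between $G$ and $G'$. Its equation is

$$x=v+\varphi(v),\qquad\varphi(v)=c(G-v)-(1-c)(v-G').$$

The function $\varphi$ is continuous and strictly decreasing on $[0,1]$, with $\varphi(0)>0>\varphi(1)$. Hence there is no solution with $x\notin(0,1)$, and the unique solution has $x=v$ and $\varphi(v)=0$. If $\max l_j<\min u_i$, then $\varphi$ is positive at the first number and negative at the second. This gives the claim. □

**Proof of Proposition 6.** Coordinates, constants, maxima, and minima are immediate, and duality gives inverses. To multiply odds, toss two coins until they agree. Proposition 4 lets us do this with any two realizable functions.

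Every realizable $u$ is itself in $\mathcal V_d$. Indeed, lose with probability $\frac12$, and otherwise toss $u$, winning on success and repeating on failure. The odds of winning are $u$.

Proposition 5 with $k=1$, $u_1=1$, and $l_1=\dots=l_m=0$ gives $v=c^{1/m}$. Thus, if $\Phi$ is the odds of $c$, then $\Phi^{1/m}=c^{1/m}/(1-c)^{1/m}\in\mathcal V_d$. □

**Proof of Proposition 7.** We first construct a loop that solves a contraction. Fix integers $r$ and $D$. Take real variables $s$, $x_1,\dots,x_r$, and $a_{i\beta}$, where $i\le r$ and $\beta\in\mathbb N^r$ has $|\beta|\le D$. For $s>0$, put

$$G_i=s\sum_\beta(\bar a_{i\beta}/s)\,(\bar x/s)^\beta,$$

where bars denote clipping to $[-s,s]$. For $s\le0$, put $G_i=0$. These functions lie in the game space generated by the variables. Their Lipschitz constants in $x$ depend only on $r$ and $D$.

Consider loop-free binary program fragments whose exits have values $\frac12,\frac12+\xi_1,\dots,\frac12+\xi_N$. Let $b=\frac12+\sum_j\xi_j/(2N)$. Let $\mathcal Q$ be the set of functions $q(\xi)$ such that fragments compute both $b+\kappa q$ and $b-\kappa q$ for all small $\kappa>0$. Convex combinations show that $\mathcal Q$ is a vector space containing each $\xi_j$. The identities for $\operatorname{val}$ in Section 2.1 show that it is a game space.

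Let $\xi$ list $s,-s$, all $a_{i\beta},-a_{i\beta}$, and $x_1,\dots,x_r$. For a small $\kappa$ depending only on $r$ and $D$, we obtain fragments with values

$$\frac12+\frac1{2N}\sum_jx_j+\kappa\Big(G_i-\frac1{2N}\sum_jG_j\Big),\qquad i\le r.$$

Send the exit with value $\frac12+x_i$ to the start of the $i$-th fragment. The resulting equations are $(I-J/(2N))(x-\kappa G)=0$, where $J$ is the $r\times r$ all-ones matrix. Since $r<2N$, they are equivalent to $x=\kappa G$. We choose $\kappa$ so small that $\kappa G$ is a contraction in $x$ and $|\kappa G_i|\le|s|$. The solution is then unique.

Now let $U$ be a Nash function of $m_1,\dots,m_k\in M(\sigma)$. Subtracting constants, assume $\operatorname{st}m=0$ and $U(0)=0$. Take $y$ and $P$ from (F2), and put $H=y-(\partial_yP(0,0))^{-1}P$. Then $y=H(m,y)$, and both $H$ and $\partial_yH$ vanish at the origin. Let $D$ bound the degree of $H$, and take $\kappa$ as above.

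For a real $\delta>0$, the infinitesimal vector $w=y(m)/\delta$ satisfies equations

$$w_i=\sum_\beta c_{i\beta}\,w^\beta.$$

Each $c_{i\beta}$ is a polynomial in $m$, and so belongs to $M(\sigma)$. It is infinitesimal for $|\beta|\le1$, and it is $O(\delta)$ otherwise. Choose $\delta$ so that all $|c_{i\beta}|\le\kappa$.

Choose representatives in $\mathcal L$ of $\sigma$ and $\sigma c_{i\beta}$. Put $s=\varepsilon\sigma$ and $a_{i\beta}=\varepsilon\sigma c_{i\beta}/\kappa$, with $\varepsilon$ so small that all $\frac12\pm s$ and $\frac12\pm a_{i\beta}$ are realizable. Attaching their programs to the exits gives a proper binary program with value $\frac12+x_1\in(0,1)$. At $\alpha$, the vector $x=\varepsilon\sigma w$ solves $x=\kappa G$. By uniqueness, $\sigma w_1\in L$, so $U(m)\in M(\sigma)$. □

**Proof of Proposition 8.** Raising to a suitable power $N$, we obtain

$$w^N\prod_jb_j=\Psi\prod_ia_i,$$

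where $\Psi\in V$ and each $a_i,b_j$ is one of the given $t$'s. Multiplying both sides by $t_1$ makes both products nonempty.

We may rescale $a_i$, $b_j$, and $w$ by positive constants, adjusting $\Psi$. So we may choose representatives with $0\le a_i,b_j\le\frac18$ everywhere, such that $\frac12+a_i$ and $\frac12-b_j$ are realizable. After that, we may assume $Cw\le\frac12\min_{i,j}(a_i,b_j)$, where $C\ge1$ is a constant specified below.

Apply Proposition 5, with $c$ having odds $\Psi$. The upper functions are the $\frac12+a_i$. The lower functions are the $\frac12-b_j$ together with $N$ copies of $\frac12$. Put $x=v-\frac12\in L$. At $\alpha$, we have $0<x<\min a_i$ and

$$\Psi\prod_i(a_i-x)=E\,x^N\prod_j(b_j+x),\qquad E=2^N\,\frac{(1-v)(1-A)\prod_i(\frac12+a_i)}{v(1-A')\prod_j(\frac12+b_j)}.$$

Here $A,A'\le\frac14$. So $E$ is a Nash function of $x,a,b$, and it lies in $[1/C,C]$ for some $C$ depending only on the numbers of factors. Substituting for $\Psi$ gives

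$$(w/x)^N=E\,\prod_j(1+x/b_j)\Big/\prod_i(1-x/a_i).$$

It follows that $x\le Cw$, so all ratios $x/a_i$ and $x/b_j$ are at most $\frac12$. Thus $w/x$ is a Nash function of these ratios and of $x,a,b$.

All these germs lie in $M(x)$. For example, $x/a_i\in M(a_i)\subseteq M(x)$. Proposition 7 gives $w/x\in M(x)$, that is, $w\in L$. □

**Proof of Proposition 9.** (a) If $\Phi\in V$ is bounded, then $u=\Phi/(1+\Phi)\in L$ and $\operatorname{st}u<1$. Hence $\Phi$ is a Nash function of $u$, and Proposition 7 applies with $\sigma=1$.

(b) After scaling, $g=1+\delta$ with $\delta\in L$ infinitesimal. Choose $N$ so large that $\frac12+\delta/(2N)$ is the germ of a realizable function. Write

$$\frac{g^{1/N}}{1+g^{1/N}}=\frac12\Big(\frac12+\frac{\delta}{2N}\Big)+\frac12\Big(\frac12+\delta\delta'\Big).$$

Here $\delta'$ is a Nash function of $\delta$ that vanishes at 0. So $\delta'\in L$ is infinitesimal.

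Apply (2) with $a=\kappa|\delta|$, $b=\kappa|\delta'|$, and $\sigma=\kappa^2/2$. For small real $\kappa>0$, adding $\frac12$ to the four entries gives germs of realizable functions. Hence $\frac12+|\delta\delta'|$ is such a germ. By duality, so is $\frac12-|\delta\delta'|$. The displayed identity now gives $g^{1/N}\in V$, and thus $g\in V$. □

**Proof of Proposition 10.** Join two points of the cell $C$ by the path along which $\log t$ is affine. This path stays in $C$, and each $T_i$ is monotone along it. Since $T$ is bi-Lipschitz, its length is at most a constant times the distance between its endpoints. Hence $\log\theta$ is $K$-Lipschitz on $C$ for some integer $K$. The usual extension

$$z\mapsto\inf_{w\in C}\theta(w)\,e^{K\operatorname{dist}(z,w)}$$

is stable. □

**Proof of Proposition 11.** We begin with two observations.

First, let $q$ be a polynomial of degree at most $D$ over a real closed field. Suppose that it is monotone and has no zero on $(x-\rho,x+\rho)$. Then

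$$|q^{(j)}(\theta)|\,\rho^j\le C\,|q(x)|\quad\text{whenever }|\theta-x|\le K\rho,\tag{4}$$

where $C$ depends only on $D$ and $K$. Indeed, $|q|\le|q(x)|$ on one half of the interval, and Lagrange interpolation at equally spaced points of that half gives (4).

Second, call a germ *simple* if it has the form (3) with $t$ replaced by some finite list of polynomials that are positive at $\alpha$. Simple germs are closed under:

- products, quotients, and rational powers of absolute values;
- Nash functions of bounded simple germs, provided the result has nonzero standard part;
- sums $f=\sum_jf_j$ in which every $f_j\lesssim f$, as one sees by dividing by the largest term.

Functions prepared in a fixed chart have the same closure properties. For them, one shrinks the cell so that the bounded monomials stay close to their standard parts.

*Step 1: Every nonzero germ $f$ is simple.* We use induction on its degree $D$ over $\mathbb R(z)$. The case $D=1$ is clear. Let $D>1$, and let $P$ be the minimal polynomial of $f$.

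Let $\theta$ be a germ nearest to $f$ among 0 and the roots of $P'$ and $P''$ in the field of germs. Put $r=f-\theta$, so that $0<|r|\le|f|$. The germs $\theta$ and $c_j=P^{(j)}(\theta)/j!$ have degree less than $D$, so each is zero or simple.

Applying (4) to $P'$ gives $c_jr^j\lesssim rP'(f)$ for $j\ge1$. Since $\sum_jc_jr^j=0$, this also holds for $j=0$. Since $rP'(f)=\sum_jjc_jr^j$, the largest term is $\asymp rP'(f)$. As the terms sum to zero, at least two of them have this order, say those with indices $j\ne k$.

Therefore $r\asymp\sigma$ for the simple germ $\sigma=|c_j/c_k|^{1/(k-j)}$. The germ $w=r/\sigma\asymp1$ is a root of

$$\sum_i\frac{c_i\sigma^i}{c_j\sigma^j}\,W^i.$$

This polynomial has bounded coefficients, each zero or simple, and its derivative at $w$ is $\asymp1$. By the implicit function theorem, $w$ is a Nash function of the coefficients. So $r$ is simple. Since $\theta,r\lesssim f$, so is $f=\theta+r$.

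We now prove (a) and (b) together by induction on $d$. Both are trivial for $d=0$.

*Step 2: Part (a).* A set of dimension less than $d-1$ projects to a thin subset of $X_{d-1}$. By induction, it is covered by cylinders over stable graphs, and these are stable graphs.

Up to such a set, a thin set is a finite union of semialgebraic $C^1$ hypersurfaces. Split each according to the largest component, in absolute value, of its normal in logarithmic coordinates. This is a semialgebraic condition. By cell decomposition, we are left with graphs of $C^1$ functions $\theta$, in various coordinate directions, over open sets $W\subseteq X_{d-1}$, with $|z_i\partial_i\theta|\le\theta$.

By (b) in dimension $d-1$ and (F1), $W$ is a finite union of cells up to a thin set. Proposition 10 extends $\theta$ from each cell to a stable function. The part of the graph over the remaining thin set has dimension less than $d-1$.

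*Step 3: Part (b).* By Step 1, each given function is zero or has a simple expression on some member of $\alpha$. This member may be taken to be defined by strict polynomial inequalities. So it suffices to prepare finitely many polynomials $Q$ that are positive at $\alpha$, namely those in the expressions and those in the inequalities. The resulting cell lies inside the sets where the expressions are valid, and the closure properties finish the argument.

By (a), the zeros in $X_d$ of all these $Q$ and of their nonzero first partial derivatives lie on finitely many stable graphs $\{z_i=\theta\}$. Let $\rho$ be the minimum of 1 and all the functions $\max(z_i/\theta,\theta/z_i)-1$. Since the $\theta$ are stable, there is a real $c>0$ such that changing one variable $z_i$ by less than $c\rho z_i$ reaches none of the graphs. Thus (4) applies to each $Q$ in each variable, with radius $c\rho z_i$.

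If $\rho\asymp1$, let $T_d=z_d$, let $d$ not be small, and expand

$$Q=\sum_jq_j(z_1,\dots,z_{d-1})\,z_d^j.$$

If $\rho$ is infinitesimal, permute the variables so that it is attained by a graph $z_d=\theta$. Let $T_d=(z_d/\theta)^{\pm1}$, with the sign for which $T_d=1+\rho$ at $\alpha$, and let $d$ be small. Expand

$$Q=\sum_jq_j(z_1,\dots,z_{d-1})\,(z_d-\theta)^j.$$

Here $z_d-\theta$ equals $\theta t_d$ or $-\theta t_d/(1+t_d)$.

In both cases, the expansion holds everywhere, and (4) shows that every term is $\lesssim Q$. Apply (b) in dimension $d-1$ to the projection of $\alpha$, the $q_j$, and $\theta$ if present. Append $T_d$ to the resulting chart. Every term is then prepared or vanishes on a cell, so $Q$ is prepared. □

**Proof of Proposition 12.** Let $\Phi$ be stable. Take a chart from Proposition 11(b) and a cell $C\in\alpha$ on which $\Phi$ has the form (3). By hypothesis, all $T_i\in\mathcal V_d$. By Proposition 9(a), all small coordinates are in $L$.

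If there is no small coordinate, all monomials are in $V$ and the bounded ones are in $L$. Propositions 7 and 9(b) then give $\Phi\in V$.

Otherwise, renumber so that $t_1$ is the least small coordinate at $\alpha$. For every bounded monomial $t^\lambda$, Proposition 8 gives $t_1t^\lambda\in L$. By Proposition 7,

$$\text{every Nash function of bounded monomials lies in }M(t_1).\tag{5}$$

Regard $\Phi$ as a function of $(t_1,t')$, where $t'=(t_2,\dots,t_d)$.

*The boundary value.* The inequalities of $C$ give finitely many lower bounds $t_1>c\,t'^\nu$. Let $\omega(t')$ be the largest of them at $\alpha$, or 0 if there is none. Let $C_1\subseteq C$ be a cell in $\alpha$ on which this bound is the largest and $t_1<1$. On $C_1$, put $\hat\Phi=\Phi(\omega,t')$.

We claim that $\hat\Phi\in V$. If $\omega\ne0$, consider the cell in the variables $T'=(T_2,\dots,T_d)$ given by $\omega<1$ and $\omega<t_i$ for all small $i>1$. These conditions hold at $\alpha$, since $\omega<t_1$. On this cell, each $T_i\,\partial\omega/\partial T_i=\nu_i\omega T_i/t_i$ is bounded. By Proposition 10, $1+\omega$ extends to a stable function $\Omega(T')$. If $\omega=0$, take $\Omega=1$.

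Substituting $\Omega(T')$ for $T_1$ in $\Phi\circ T^{-1}$ gives a stable function of $T'$. The hypothesis and Proposition 4 prove the claim.

*The quotient.* For $(t_1,t')\in C_1$ and $\omega<s\le t_1$, the point $(s,t')$ lies in $C$. Let $s$ decrease to $\omega$ in (3).

- If $\omega\ne0$, the arguments of $U$ become constant multiples of monomials, still within the compact box.
- If $\omega=0$, they tend to monomials or to zero, again within the box. The exponent of $t_1$ in the leading monomial is then zero, since $\hat\Phi$ is finite and positive.

In both cases $\hat\Phi$ is prepared. Stability gives $|\Phi/\hat\Phi-1|\le Kt_1$ on $C_1$. Hence, on some cell $C_2\in\alpha$,

$$\Phi/\hat\Phi-1=W(t^{\lambda_1},\dots,t^{\lambda_l}),\qquad|W|\le Kt_1,$$

where $W$ is a Nash function of bounded monomials.

*Division by $t_1$.* Let $\Lambda=\{\lambda\in\mathbb Q^d:t^\lambda\asymp1\}$. The group $\mathbb Q^d/\Lambda$ is totally ordered, with the infinitesimal monomials as positive elements. Apply (F3) to the nonzero classes of $t_1$, the $t^{\lambda_j}$, and the monomials defining $C_2$. Extend the resulting elements to a basis of positive elements, lift it, and add a basis of $\Lambda$.

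This gives monomials $y_1,\dots,y_d$ that are coordinates on the positive orthant. The first $r$ are infinitesimal, and the others, denoted $y''$, are $\asymp1$. Each of the monomials above is a product of nonnegative integer powers of $y_1,\dots,y_r$ and rational powers of the $y''$.

Thus $W$ is a Nash function of $y$ near $\operatorname{st}y$, and $t_1$ is $y_1^{k_1}\cdots y_r^{k_r}$ times a positive Nash function. Each inequality of $C_2$ either involves only $y''$, or holds for all positive $y$ close enough to $\operatorname{st}y$. Those of the first kind hold at $\alpha$. So $C_2$ contains a set $(0,\varepsilon)^r\times O$, where $O$ is a nonempty open set as close to $\operatorname{st}y''$ as we wish.

On this set, $|W|\le K'y_1^{k_1}\cdots y_r^{k_r}$. Let $y_i\to0$ for some $i\le r$. The derivatives $\partial_i^jW$ with $j<k_i$ then vanish on an open part of the hyperplane $y_i=0$. By analyticity, they vanish on that hyperplane near $\operatorname{st}y$. Hence the power series of $W$ is divisible by $y_1^{k_1}\cdots y_r^{k_r}$, and $W/t_1$ is a Nash function of $y$.

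By (5), $W\in L$. Proposition 9(b) gives $1+W\in V$, and so $\Phi=\hat\Phi\,(1+W)\in V$. □

**Proof of Theorem 13.** Clearly (b) implies (a), and Proposition 3 shows that (a) implies (c). The constants 0 and 1 are values of terminal programs. It remains to show that every stable $\Phi$ is in $\mathcal V_d$. We use induction on $d$, where $d=0$ is a single known coin.

By Propositions 12 and 11(b) and by (F1), there are finitely many nonempty cells $C$, in various charts, whose union is dense, and functions $\Phi_C\in\mathcal V_d$ with $\Phi_C=\Phi$ on $C$. We may assume that no $C$ equals $X_d$.

*A lower bound that is exact on the boundaries.* Cover the boundaries of these cells by finitely many stable graphs $\Gamma=\{z_i=\theta\}$. Let $\Phi_\Gamma$ be $\Phi$ with $z_i$ replaced by $\theta$. Both $\theta$ and $\Phi_\Gamma$ are stable functions of $d-1$ variables. Let the integer $K$ be a Lipschitz constant of $\log\Phi$, and put

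$$\Psi=\max_\Gamma\;\Phi_\Gamma\cdot\min(z_i/\theta,\,\theta/z_i)^K.$$

Then $\Psi\in\mathcal V_d$, $\Psi\le\Phi$, and equality holds on every $\Gamma$. Since $\Phi/\Psi$ is stable and equals 1 on the boundary of each $C$,

$$\log(\Phi/\Psi)(z)\le K'\operatorname{dist}(z,X_d\setminus C)\qquad(z\in C).\tag{6}$$

*A function that detects a cell.* Fix $C$ and its chart. Let $R$ be the region where $T_i>1$ for all small $i$. Consider one defining inequality $t^\mu<c$. Put $Y_i=1/T_i$ if $\mu_i>0$, and $Y_i=T_i$ otherwise.

In the coordinates $Y$, the set $E=R\cap\{t^\mu<c\}$ is upward closed within $R$. Its upward closure $S$ in $X_d$ is therefore a nonempty open semialgebraic set with $S\cap R=E$. If $S=X_d$, discard the inequality. Otherwise, put

$$\lambda(Y)=\sup\{a>0:Y/a\in S\}.$$

This function is finite, positive, semialgebraic, monotone, and homogeneous of degree one. In particular, it is stable. Since

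$$\lambda(Y)=Y_1\,\lambda(1,Y_2/Y_1,\dots,Y_d/Y_1),$$

the induction hypothesis and Propositions 4 and 6 put it in $\mathcal V_d$. Moreover, $S=\{\lambda>1\}$. For $Y\in S$, the point $Y/\lambda(Y)$ lies outside $S$ at distance $\log\lambda(Y)$.

Take the minimum of all these functions $\lambda$ and all $T_i$ with small $i$. Let $D_C$ be the maximum of this function and 1. Then $D_C\in\mathcal V_d$, and $D_C=1$ outside $C$. Since the chart is bi-Lipschitz,

$$\operatorname{dist}(z,X_d\setminus C)\le K''\log D_C(z)\qquad(z\in C).\tag{7}$$

*Joining the pieces.* Let $N$ be a large integer. By (6) and (7), $\min(\Phi_C,\Psi D_C^N)$ equals $\Phi$ on $C$. Outside $C$, it is at most $\Psi\le\Phi$. Therefore

$$\Phi=\max_C\,\min(\Phi_C,\Psi D_C^N)$$

on a dense set, and by continuity everywhere. The right side is in $\mathcal V_d$. □

**Proof of Corollary 14.** The max-min is first-order definable, and so semialgebraic. Let $h$ be the depth of the tree. For fixed strategies, moving $z$ by distance $\Delta$ changes the probability of every leaf by a factor of at most $e^{h\Delta}$. So the odds of winning, and their max-min, change by a factor of at most $e^{2h\Delta}$. This gives Theorem 13(c). □

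**Proof of Corollary 15.** Let $Z$ be a nonempty closed thin set outside which $\pi$ is $C^1$. Put $g=0$ on $Z$ and $g=1/(4+\|\nabla\pi\|_1)$ elsewhere, with the gradient taken in the coordinates $\log z_i$. Define

$$\rho(z)=\inf_w\big(g(w)+\min(1,\,e^{\operatorname{dist}(z,w)}-1)\big).$$

This function is semialgebraic, Lipschitz, at most $g$, and positive exactly outside $Z$. Outside $Z$, the product $\rho\pi$ is locally Lipschitz with a uniform constant. Since also $0\le\rho\pi\le\rho$, it is Lipschitz everywhere. The same holds for $\rho(1-\pi)$.

By Theorem 13, all entries of the matrix

$$\big(\tfrac12+\rho(1-\pi),\ \tfrac12;\ \ \tfrac12,\ \tfrac12+\rho\pi\big)$$

are realizable. Where $\rho>0$, its unique optimal row mixture is $(\pi,1-\pi)$. □

**Proof of Proposition 16.** Condition (c) is immediate for both functions. Loop-free programs have piecewise rational values, because $\operatorname{val}$ is piecewise rational. So do turn-based programs, because they have optimal pure stationary strategies. This excludes $\sqrt p$.

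Consider a stopping program with $N$ states. The sets of states from which the agents can surely avoid termination for $k$ steps decrease with $k$. They stabilize within $N$ steps, and the stable set must be empty. Hence $B^N$ is a contraction, uniformly for $p\in[\frac14,\frac34]$.

By Proposition 3, the solution is semialgebraic and Lipschitz near $\frac12$. At $p=\frac12+s$, it thus has the form $x_0+sx_1+o(s)$ as $s\downarrow0$. The residual $B^N(x_0+sx_1)-(x_0+sx_1)$ is $o(s)$, and it is rational in $s$ for small $s>0$. So it is $O(s^2)$. By contraction, the solution is $x_0+sx_1+O(s^2)$, which excludes the exponent $3/2$. □

**Proof of Theorem 17.** Let $\mathcal G$ be the game space generated by the entries of an $m\times n$ matrix $A$. We show that $\operatorname{val}A\in\mathcal G$ by induction on $m+n$. The $1\times1$ case is trivial.

Let $v^-$ be the largest value obtained by deleting one row, and $v^+$ the smallest obtained by deleting one column. If $m>n$, then $\operatorname{val}A=v^-$. If $m<n$, then $\operatorname{val}A=v^+$.

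Let $m=n=k+1\ge2$. Dropping the last coordinate of each mixed action, write the payoff as

$$a+u\cdot x+w\cdot y+x^{\mathsf T}Fy,$$

where $a,u,w,F$ are linear in $A$. By continuity, it suffices to treat a dense set of matrices. So assume that $F$ is invertible, and that the solutions of $Fy=-u$ and $F^{\mathsf T}x=-w$, completed to vectors with sum 1, have no zero coordinate.

If $v^-<\operatorname{val}A$, every optimal $x$ is fully mixed. An optimal $y$ then solves $Fy=-u$, so it is fully mixed too, and $F^{\mathsf T}x=-w$. The same conclusion holds if $\operatorname{val}A<v^+$. Thus either $v^-=v^+$, or

$$\operatorname{val}A=a-s,\qquad s=w^{\mathsf T}F^{-1}u,\qquad F^{-1}u,\ F^{-\mathsf T}w\in[-1,1]^k.$$

It is therefore enough to find $\tilde s\in\mathcal G$ that equals $s$ whenever the last condition holds. Then $\operatorname{val}A=\operatorname{median}(v^-,a-\tilde s,v^+)$.

We construct $\tilde s$ by induction on $k$, with $\tilde s=0$ for $k=0$. Put $\sigma=\max|F_{ij}|$. The condition gives $|u_i|,|w_j|\le k\sigma$ and $|s|\le k^2\sigma$.

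For each position and sign, put $\omega_{ij\pm}=\max(\pm F_{ij}-\sigma/2,\,0)$. Where this weight is positive, Gaussian elimination with pivot $F_{ij}$ gives

$$s=w_ju_i/F_{ij}+w'^{\mathsf T}F'^{-1}u'.$$

The first term and the entries of $F',u',w'$ are obtained by clipped quotients with denominator $\pm F_{ij}$. The reduced solutions are subvectors of the old ones, so they satisfy the same bounds. By induction, some $s_{ij\pm}\in\mathcal G$ equals $s$ wherever the condition holds and $\omega_{ij\pm}>0$. The sum $\Omega$ of all weights is at least $\sigma/2$. So clipped quotients yield $\tilde s=\sum\omega_{ij\pm}s_{ij\pm}/\Omega$.

Finally, define $\mathcal L_0$ like $\mathcal L$, but with loop-free binary programs. It is a game space of bounded functions that contains 1 and all $p_i$. Clipped quotients with $\sigma=1$ make it closed under products. By the above, it is closed under $\operatorname{val}$ of matrices of every size. Induction on $h$ gives $f_h\in\mathcal L_0$. □
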